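# A Sharp Threshold on the Number of Interneurons for Adaptive Dimensionality Reduction in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensory circuits compress their inputs with the help of interneurons, which are often far fewer than the principal neurons they control. Pehlevan and Chklovskii derived two Hebbian/anti-Hebbian networks with interneurons that retain the $m$ input directions whose variances $\lambda_i$ exceed a threshold $\alpha$. Their theory requires one interneuron per retained direction, and with fewer, no fixed point of learning represents all $m$. Here, we show that the critical number of interneurons is not $m$ but
$$d=\sum_{i=1}^m\left(1-\frac{\alpha}{\lambda_i}\right).$$
We analyze both online algorithms, with a small initial learning rate and synaptic noise of any polynomially small size. With high probability, i) more than $d$ interneurons keep the weights polylogarithmic in time, and the network learns both $m$ and the principal subspace, ii) if they number fewer than $m$, it does so with filters that never converge, iii) with fewer than $d$, an open set of strong initial weights runs away with an explicit power law. In particular, once white noise is added to the input, a single interneuron suffices for any $m$.

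## 1 Introduction

Neurons that share an input and learn by a Hebbian rule tend to extract the same feature, the first principal component [1]. For a population to extract many features its members must compete, and in the brain much of this competition passes through inhibitory interneurons. Yet interneurons are a small minority of cortical cells. A theory of sensory learning should therefore say how many are needed.

Building on similarity matching [2], Pehlevan and Chklovskii [3] obtained interneurons from objective functions. Their hard-thresholding and equalizing networks have $k$ principal neurons and $l$ interneurons, learn by local rules, and choose their own output dimension $m$. The equalizing network is close to an earlier circuit of Plumbley [4]. The theorems of [3] assume $l\ge\min(k,m)$, and its Remarks 2A and 3A report that the online algorithms were unstable in simulations with fewer interneurons.

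Later work clarified the dynamics of related circuits. For all-to-all lateral connections, local stability was analyzed in [5], and global stability of the averaged dynamics was proved in [6, 7]. Whitening through interneurons was analyzed with at least as many interneurons as principal neurons [8, 9]. Simulations of nonlinear networks suggest that far fewer can decorrelate a population [10, 11]. Three questions remain:

1. How many interneurons keep Hebbian learning stable?
2. Can a network learn more dimensions than it has interneurons?
3. Do the discrete online algorithms of [3] find the right dimension and subspace? For the hard-thresholding network we know of no proof even when $l\ge m$.

In this paper, we answer these questions for both networks. In Section 2, we solve an offline game between Hebbian growth and inhibition of rank $l$, which produces the number $d$. In Section 3, we show that $d$ governs the online algorithms, which have three regimes:

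1. For $l\ge m$, the network is stable and learns the principal subspace.
2. For $d<l<m$, it is still stable and still learns the whole subspace, but it never comes to rest.
3. For $l<d$, inhibition cannot contain strong feedforward weights.

Section 4 works out two examples, and Section 5 discusses implications and limitations.

## 2 Inhibition by few interneurons in the offline setting

In this Section, we hold the weights fixed and average over the data. All Theorems are proved in the Supplementary Material.

The input covariance $C\in\mathbb R^{n\times n}$ has eigenvalues
$$\lambda_1\ge\dots\ge\lambda_m>\alpha>\lambda_{m+1}\ge\dots\ge\lambda_n\ge0,$$
and $\Pi$ projects onto its top $m$ eigenvectors, the principal subspace. We assume $1\le m\le k\le n$, $m<n$ and $1\le l\le k$. Unsubscripted matrix norms are operator norms.

### 2.1 Fixed points need one interneuron per dimension

Both networks have feedforward weights $W\in\mathbb R^{k\times n}$, reciprocal weights $A\in\mathbb R^{k\times l}$ between the two populations, and an $l\times l$ matrix $P\succ0$ of interneuron leaks and couplings. Given an input $x$, the steady-state activities $y$ and $z$ solve
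$$\alpha y=Wx-Az,\qquad Pz=A^\top y.\tag{1}$$
Thus $y=Fx$ and $z=\Phi x$, where
$$\Sigma=\alpha P+A^\top A,\quad \Theta=A\Sigma^{-1}A^\top,\quad F=\tfrac1\alpha(I-\Theta)W,\quad \Phi=\Sigma^{-1}A^\top W.\tag{2}$$
On average, Hebbian learning moves $W$ in the direction $FC-W$. At a fixed point, (1) gives $F(C-\alpha I)=A\Phi$, so $\operatorname{rank}F\le l$. A network at rest cannot transmit more dimensions than it has interneurons.

### 2.2 A game between Hebbian growth and inhibition

The average update increases $\|W\|_F$ when $\operatorname{Tr}\big((I-\Theta)WCW^\top\big)>\alpha\|W\|_F^2$. The matrix $\Theta$ lies in $\mathcal P=\{0\preceq\Theta\preceq I,\ \operatorname{Tr}\Theta\le l\}$. By Ky Fan's principle, the best that inhibition can achieve is
$$R(W)=\min_{\Theta\in\mathcal P}\frac{\operatorname{Tr}\big((I-\Theta)WCW^\top\big)}{\|W\|_F^2}=\frac{\sum_{i>l}\lambda_i(WCW^\top)}{\|W\|_F^2}.\tag{3}$$
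For $a>0$ define $d(a)=\sum_{\lambda_i>a}(1-a/\lambda_i)$, so that $d=d(\alpha)<m$.

**Theorem 1.** *If $l>d$, then $\max_{W\neq0}R(W)<\alpha$. If $l<d$, then $\max_{W\neq0}R(W)=\alpha_l$, where $\alpha_l>\alpha$ is the unique solution of $d(\alpha_l)=l$.*

*Remark 1.* This static computation is classical in substance: $\alpha_l$ is the squared Kolmogorov $l$-width of the octahedron with semi-axes $\sqrt{\lambda_i}$ [12, Ch. VI]. It has a simple reading. Direction $i$ grows at rate $\lambda_i/\alpha-1$ when left alone and decays at rate $1$ when fully inhibited. It therefore needs an interneuron only a fraction $1-\alpha/\lambda_i$ of the time. Our task is to show that local plasticity finds such a schedule by itself.

## 3 Online dimensionality reduction using few interneurons

In this Section, we specify the online algorithms and then treat the two sides of the threshold in turn.

### 3.1 The online algorithms

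The input is any fixed stream satisfying
$$\Big\|\sum_{t\le T}(x_tx_t^\top-C)\Big\|=O(T^{2/3}).\tag{4}$$
By the Marcinkiewicz–Zygmund law, centered i.i.d. inputs with a finite third moment satisfy (4) almost surely. At time $T$ the activities solve (1), and then
$$\begin{aligned}W_{T+1}&=W_T+(y_Tx_T^\top-W_T)/(T+1),\\A_{T+1}&=A_T+(y_Tz_T^\top-A_T)/(T+1)+\xi_T,\\P_{T+1}&=P_T+(\beta I+\chi z_Tz_T^\top-P_T)/(T+1).\end{aligned}\tag{5}$$
The hard-thresholding network has $\chi=1$ and $\beta=\alpha$. The equalizing network has $\chi=0$ and any $\beta>0$. For $\xi_T=0$ these are the local rules of [3, Sections 3.2, 3.3], whose variables are $W^{YX}=W/\alpha$, $W^{YZ}=A/\alpha$, $W^{ZY}=\operatorname{diag}(P)^{-1}A^\top$ and $W^{ZZ}=\operatorname{diag}(P)^{-1}P-I$.

Our only addition is the noise. The $\xi_T$ are independent and uniform in the Frobenius ball of radius $\alpha T^{-K}$, where $K\ge5$ may be as large as desired. Some perturbation is necessary at this generality. If every input lies on a coordinate axis, diagonal weights stay diagonal without noise, and principal neuron $l+1$ is never inhibited.

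Learning starts at a time $T_0$, which sets the initial learning rate, from
$$W_{T_0}=rW^\circ,\qquad A_{T_0}=A^\circ/T_0,\qquad P_{T_0}=\beta I,\qquad T_0^{-1}\le r\le T_0^{\nu/2}.$$
Here $W^\circ,A^\circ$ are fixed matrices with $W^\circ W^{\circ\top}\succ A^\circ A^{\circ\top}$, and $\nu>0$ is a small constant depending only on $\lambda_{m+1}/\alpha$. The scale $r$ ranges from very weak to very strong weights.

We call the start *seeded* if either $k=n$, or $r=1/T_0$ and $\operatorname{rank}(W^\circ\Pi)=m$. The rank condition holds for almost every $W^\circ$. Let $T_*$ be the first time that $\|W_T\|_F>\alpha T^\nu$, or $\infty$ if there is none. Constants may depend on the stream and the fixed parameters, but not on $T_0$ or $r$.

### 3.2 Stable learning above the threshold

**Theorem 2.** *Suppose $l>d$. For either network there are constants $c,c',\mu>0$ such that, for all large $T_0$, the following hold with probability at least $1-1/T_0$.*

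1. *For every $T\ge T_0$,*
$$\|W_T\|+\|A_T\|+\|P_T\|\le c'\max\{\log^{100}T,\ r(T/T_0)^{-c}\}.$$
2. *If the start is seeded, then for all large $T$,*
$$\sigma_m(F_T\Pi)\ge\log^{-301}T,\qquad \|F_T(I-\Pi)\|\le T^{-\mu},$$
*where $\sigma_m$ is the $m$-th singular value.*
3. *If the start is seeded and $l<m$, then $F_T$ has no limit.*

By part 2, the output covariance $F_TCF_T^\top$ has exactly $m$ eigenvalues within polylogarithmic factors of one, and the others vanish as a power of $T$. The span of the top $m$ right singular vectors of $F_T$ converges to the principal subspace. The squared distance between the two projectors, the subspace error of [3], is $O(T^{-\mu})$.

Since $m>d$, parts 1 and 2 include the regime $l\ge m$. But $d$ can be much smaller than $m$, and it can always be made smaller than one.

**Corollary.** *Add independent Gaussian white noise of variance $v\ge\operatorname{Tr}C$ to each input channel, and raise the threshold to $\alpha+v$. Then, for almost every realization of this noise, Theorem 2 holds with a single interneuron and the same $m$ and $\Pi$.*

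Indeed, the new stream satisfies (4) with covariance $C+vI$, and its critical number is $\sum_{i\le m}(\lambda_i-\alpha)/(\lambda_i+v)<1$. This circuit has only $2k$ recurrent synapses, whatever the value of $m$.

### 3.3 Runaway growth below the threshold

**Theorem 3.** *Suppose $l<d$, and let $\gamma=\alpha_l/\alpha-1>0$. The following hold for either network.*

1. *There is $\rho<\alpha_l$ with this property. If $R(W^\circ)>\rho$ and $\varepsilon>0$, there is $c'$ such that for all large $T_0$ and $r\ge\log^{100}T_0$, with probability at least $1-1/T_0$,*
$$\frac1{c'}\Big(\frac T{T_0}\Big)^{\gamma-\varepsilon}\le\frac{\|W_T\|_F}{r}\le c'\Big(\frac T{T_0}\Big)^{\gamma+\varepsilon}\qquad\text{for all }T_0\le T\le T_*.$$
2. *Suppose also that $\lambda_{l+1}+\dots+\lambda_m>m\alpha$. There is $\varepsilon>0$ such that, for every seeded start, all large $T_0$ and every realization of the noise, either $T_*<\infty$ or $\|W_T\|_F\ge T^\varepsilon$ infinitely often.*

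Thus the network recovers from all admissible strong initial weights when $l>d$, and runs away from an open set of them when $l<d$.

*Remark 2.* Part 2 gives runaway from weak initial weights as well. Its hypothesis is exactly $l<d$ when $\lambda_1=\dots=\lambda_m$. For any spectrum it holds when $l\le d/2$, because $d<l+\sum_{l<i\le m}(\lambda_i/\alpha-1)$.

The proofs use a separation of time scales that the network creates itself. All synapses have the same learning rate, but as $W$ grows, the interneurons turn faster and faster toward the most strongly driven directions. They then attain the minimum in (3), and Theorem 1 decides whether $W$ shrinks.

## 4 Worked examples

The synthetic dataset of [3] has $\alpha=1$ and four eigenvalues above threshold, $5,4,3,2$. Hence $d=163/60\approx2.72$, and three interneurons learn all four dimensions. With two or one, the runaway exponents are $43/77$ and $73/47$. Both cases also satisfy the hypothesis of Theorem 3.2. Three is therefore the exact requirement for this dataset, from weak as well as strong initial weights.

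The intermediate regime can be seen in closed form. Take the averaged equalizing network in the time $\tau=\log T$, with $\alpha=\beta=1$, $k=m=2$, $l=1$ and $\lambda_1=\lambda_2=\lambda\in(1,2)$. Put $M=\lambda/(2-\lambda)$ and $\omega_0^2=(\lambda-1)M$. Substitution verifies a solution with $A=\sqrt{M-1}\,(\cos\omega_0\tau,\ \sin\omega_0\tau)^\top$ and, in the frame rotating with $A$,
$$WW^\top=\frac M\lambda\begin{pmatrix}M&\omega_0\\ \omega_0&M\end{pmatrix},\qquad FCF^\top=\begin{pmatrix}1&\omega_0\\ \omega_0&M^2\end{pmatrix}.$$
One interneuron controls two dimensions by rotating. The output approaches whiteness as $\lambda\to1$. It diverges as $\lambda\to2$, which is where $d$ reaches $1$.

## 5 Discussion and conclusions

We determined how many interneurons the networks of [3] need for stable learning. Counting at fixed points gives $m$. The dynamics needs only $l>d$, because interneurons can be shared in time. Directions far above threshold cost almost a whole interneuron, and directions near threshold cost almost nothing.

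The intermediate regime has a possible biological parallel. Sensory representations drift over time [13], and drift has been modeled by noisy learning in Hebbian/anti-Hebbian networks [14]. Here, it follows from a shortage of interneurons, however faint the noise. The filters keep changing while the subspace they encode converges.

Several limitations remain. 1) We establish the dimension and subspace of the output, not convergence of its eigenvalues. The rotating solution shows that these can differ from their offline values when $l<m$. 2) The results are asymptotic in $T_0$, the logarithmic exponents are not optimized, and we follow runaway only until $T_*$. 3) The case $l=d$ is open. So is runaway from weak weights when $l<d$ but the hypothesis of Theorem 3.2 fails. 4) As in the derivation of [3], activities reach their steady state before each update, and the signs of the weights are unconstrained.

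---

# Supplementary Material

We set $\alpha=1$ by dividing activities by $\sqrt\alpha$, and the weights and $\beta$ by $\alpha$. We take $C$ diagonal, and split $W=[W_+,W_-]$ into its first $m$ columns and the rest. We write
$$V=[W,A],\quad \Omega=WW^\top-AA^\top,\quad s=\|W\|_F^2,\quad \sigma=\lambda_{\min}(\Sigma),\quad \kappa=s/\sigma,$$
$$B=WCW^\top,\quad S=FCF^\top,\quad G=FC\Phi^\top,\quad L=\Phi C\Phi^\top.$$
Note that $\Sigma\succeq P\succeq\beta I$, $F=W-A\Phi$ and $A^\top G=PL$.

Fix $0<\mu<\min(1-\lambda_{m+1},1/8)$. Take $\nu\le\mu/4$ so small that each of the finitely many powers $t^{O(\nu)}$ below is at most $t^{1/200}$. Throughout, $T_0$ is large, times are at most $T_*$, and $c$ denotes positive constants. Unless stated otherwise, $o(1)$ tends to zero as $t\to\infty$, uniformly in $T_0\le t$, in $r$ and in the noise.

## I. BALANCE OF WEIGHTS AND AVERAGING

The first lemma plays the role of the balance identity that [7] found for direct lateral connections.

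**Lemma 1.** *Let $b_T=1+\max_{t\le T}s_t$. Then $\Omega_T\succeq cT^{-2}I$, so $\|A_T\|\le\|W_T\|$. Moreover,*
$$VV^\top\preceq\Lambda\Omega,\qquad\Theta\preceq\Lambda\Omega,\tag{S.1}$$
*where $\Lambda$ is a constant multiple of $b_T\log T$. If $\chi=1$, then $P^2/2\preceq\Sigma\preceq2P^2$. In both networks, $\|P\|=O(1+\|W\|)$.*

*Proof.* By (4), $|x_t|^2=O(t^{2/3})$, so $|y_t|^2$ and $|z_t|^2$ are $o(t)$ for $t<T_*$. Without noise, $tW_t$, $tA_t$ and $t(P_t-\beta I)$ have increments $yx^\top$, $yz^\top$ and $\chi zz^\top$. By (1), the increments of $t^2\Omega_t$ and of $t^2\big(A_t^\top A_t-(P_t-\beta I)^2\big)$ are then
$$(2t+|x|^2-|z|^2)\,yy^\top\quad\text{and}\quad(2\beta t+|y|^2-\chi|z|^2)\,zz^\top.\tag{S.2}$$
While $\|A_t\|\le\|W_t\|$, noise changes each increment by $O(t^{3-K})$, and these changes sum to $O(1/T_0)$. By induction,
$$T^2\Omega_T\succeq cI+\sum_{T_0\le t<T}t\,y_ty_t^\top.$$
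For a unit vector $q$ we have $TA_T^\top q=\sum_t z_t(y_t^\top q)+O(1)$. Also $\sum_t|z_t|^2/t=O(b_T\log T)$, by (4). Cauchy–Schwarz gives $AA^\top\preceq O(b_T\log T)\,\Omega$. This implies (S.1), since $VV^\top=\Omega+2AA^\top$ and $\Theta\preceq AA^\top/\beta$.

If $\chi=1$, then $\beta=1$, and the second increment in (S.2) lies between $0$ and $3t\,zz^\top$. Hence
$$-o(1)I\preceq A^\top A-(P-I)^2\preceq3(P-I)+o(1)I.$$
The remaining claims follow. ∎

Write $\psi=(W,A,P)$ and
$$f(\psi,X)=(FX-W,\ FX\Phi^\top-A,\ \beta I+\chi\Phi X\Phi^\top-P).$$
Then (5) reads $\psi_{t+1}=\psi_t+f(\psi_t,x_tx_t^\top)/(t+1)+(0,\xi_t,0)$. The map $f$ is affine in $X$ and polynomial in $\psi$ and $\Sigma^{-1}$. On the convex set $\mathcal D_t=\{P\succeq\beta I,\ \|\psi\|\le t^{3\nu}\}$, which contains $\psi_t$, it and its first two $\psi$-derivatives are bounded by $t^{O(\nu)}(1+\|X\|)$.

Define block times $t_0=T_0$ and $t_{j+1}=t_j+\lceil t_j^{5/6}\rceil$, and put $h_j=\log(t_{j+1}/t_j)$. The *path* is the interpolation of the states $\psi_{t_j}$ that is piecewise linear in $\tau=\log t$. Primes denote $d/d\tau$.

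**Lemma 2.** *The iterates are within $O(t^{-1/7})$ of the path, which satisfies*
$$V'=[FC-W,\ G-A]+V\cdot O(t^{-1/7}),\qquad P'=\beta I+\chi L-P+O(t^{-1/7}).\tag{S.3}$$
*If two runs share their inputs and noise during block $j$ and remain in $\mathcal D_t$, their difference satisfies*
$$\Delta_{t_{j+1}}=\big(I+h_j(J_j+O(t_j^{-1/7}))\big)\Delta_{t_j}.\tag{S.4}$$
*Here $J_j$ is the average of $\partial_\psi f(\cdot,C)$ over the segment joining the two states at $t_j$.*

*Proof.* By (4), over block $j$,
$$\sum_t\frac{x_tx_t^\top}{t+1}=h_j\big(C+O(t_j^{-1/6})\big),\qquad\sum_t\frac{1}{t+1}=h_j\big(1+O(t_j^{-1/6})\big),\qquad h_j=O(t_j^{-1/6}).$$
So the state moves by at most $t^{-1/6+O(\nu)}$ within a block. Freezing it in $f$ and summing gives the equation for $P$.

The difference $\Delta$ is multiplied at each step by $I+J/(t+1)$, where $J$ is the segment average of $\partial_\psi f(\cdot,x_tx_t^\top)$. Expand the product over the block and freeze the states. Both the freezing error and the terms of order at least two are at most $h_jt^{-1/6+O(\nu)}$. This gives (S.4).

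Finally, $y=V\binom{x}{-z}$, so $V$ is multiplied on the right by
$$I+\frac1{t+1}\left(\binom{x}{-z}\binom{x}{z}^{\!\top}-I\right)+O(t^{1-K}).$$
The last term accounts for the noise, using $VV^\top\succeq ct^{-2}I$. The same expansion gives the equation for $V$. ∎

Within a block, $V=V_{t_j}(I+O(t^{-1/7}))$. Hence Lemma 1 also holds on the path, with different constants. Errors $O(t^{-1/7})$ remain $O(t^{-1/8})$ after multiplication by $t^{O(\nu)}$. From (S.3),
$$(\log s)'=2\operatorname{Tr}\big((I-\Theta)B\big)/s-2+o(1),\qquad\Omega'=2S-2\Omega+V\,O(t^{-1/7})V^\top.\tag{S.5}$$
In particular, $s$ changes by a bounded factor over a unit interval of $\tau$.

Define $Q=\Sigma$ and $p=1$ if $\chi=0$, and $Q=P$ and $p=2$ if $\chi=1$. In both cases $\Sigma$ is comparable to $Q^p$ in the semidefinite order, and
$$Q'=c_1L-c_2Q+c_3I+o(1),\qquad(c_1,c_2,c_3)=(2\beta,2,2\beta)\ \text{or}\ (1,1,1).\tag{S.6}$$
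The path is piecewise polynomial. Apart from isolated times, the derivative of an eigenvalue of $Q$ is therefore $v^\top Q'v$ for a suitable unit eigenvector $v$. The same applies to the matrix $\Xi$ in Section III. Since $L\preceq\lambda_1s\,\Sigma^{-1}$, we obtain
$$\big(\|Q\|^{p+1}\big)'\le O(1+s)-\|Q\|^{p+1}.\tag{S.7}$$

## II. STRONGLY DRIVEN INTERNEURONS INHIBIT OPTIMALLY

The weights $A$ climb the captured variance $g=\operatorname{Tr}(\Theta B)$. We must show that they do not linger at its saddles, even though $W$ and $P$ react to them. Step 3 below adapts the two-point coupling of Jin et al. [15].

**Lemma 3.** *There is an event of probability at least $1-1/T_0$ on which the following holds. If $s\ge\tau^{40}\|\Sigma\|$ on a unit interval $\mathcal I$ of the path, then outside a subset of $\mathcal I$ of measure $O(1/\tau)$,*
$$\|G\|_F^2\le\tau^2s,\qquad\|S\|\,\Sigma^{-1}\preceq L+(\kappa/\tau)I.\tag{S.8}$$

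*Proof.* Put $e=(\|G\|_F^2+\chi\|L\|_F^2)/s$. Near a reference state with values $s$ and $\sigma$, we use the scaled coordinates
$$\hat W=W/\sqrt s,\qquad\hat A=A/\sqrt\sigma,\qquad\hat P=P/\sigma.$$
Call a block time $t_j<T_*$ *trapping* if two conditions hold. First, at $t_j$,
$$s\ge\tfrac12\tau^{40}\|\Sigma\|,\qquad e\le2\tau^2,\qquad\lambda_{\max}\big(\|S\|\Sigma^{-1}-L\big)\ge\kappa/(2\tau).\tag{S.9}$$
Second, the iterates stay within scaled distance $\tau^{-10}$ of $\psi_{t_j}$ for a $\tau$-duration $\tau^3/\kappa$. The event in the lemma is that no block time is trapping.

*Step 1: absence of trapping implies (S.8).* The gradients of $g$ with respect to $W$, $A$ and $P$ are $2\Theta WC$, $2G$ and $-L$. Also,
$$0\le\beta\operatorname{Tr}L\le\operatorname{Tr}(PL)=\operatorname{Tr}(A^\top G)\le\operatorname{Tr}(\Sigma L)=g\le\lambda_1s.$$
Hence (S.3) gives
$$(g/s)'=\big(2\|G\|_F^2-\chi\|L\|_F^2\big)/s+O(1),\qquad(\log\det P)'=\chi\operatorname{Tr}(P^{-1}L)+O(1).$$
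We have $\|L\|_F^2\le\operatorname{Tr}(PL)\operatorname{Tr}(P^{-1}L)\le\lambda_1s\operatorname{Tr}(P^{-1}L)$ and $\log\det P=O(\tau)$. Integrating the two identities yields $\int_{\mathcal I}e=O(\tau)$.

By the Hardy–Littlewood maximal inequality, outside a set of measure $O(1/\tau)$, all forward averages of $e$ within $\mathcal I$ are at most $\tau^2$. Discard this set and the last $1/\tau$ of $\mathcal I$. At any remaining time, $e\le\tau^2$ by continuity, which is the first part of (S.8).

Consider the window of length $w=3\tau^3/\kappa$ following such a time. The terms $G$ and $\chi L$ in (S.3) have scaled size $O(\sqrt{\kappa e})$. By Cauchy–Schwarz, they displace the state by $O(\sqrt\kappa\,\tau w)=O(\tau^{-16})$. The other terms have scaled size $O(\|\Sigma\|/\sigma)$ and displace it by $O(\tau^{-37})$.

At the next block time, all quantities in (S.9) have changed by only $O(t^{-1/8})$, and $\kappa h_j=o(1)$. If the second part of (S.8) failed, that block time would therefore be trapping.

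*Step 2: linearization at a state satisfying (S.9).* Hats denote quantities computed from the scaled weights, so that $\hat S=S/s$, $\hat L=L/\kappa$ and $\hat G=G\sqrt\sigma/s$. The field $f(\cdot,C)/\kappa$ becomes
$$\Big((\hat FC-\hat W)/\kappa,\quad\hat G-\hat A/\kappa,\quad\chi\hat L/\sigma+(\beta I/\sigma-\hat P)/\kappa\Big).$$
The filters satisfy
$$\begin{pmatrix}\hat F\\ \hat\Phi\end{pmatrix}=\begin{pmatrix}I&\hat A\\ \hat A^\top&-\hat P\end{pmatrix}^{-1}\begin{pmatrix}\hat W\\0\end{pmatrix}.$$
At the reference state, the blocks $I-\Theta$, $\hat A\hat\Sigma^{-1}$ and $-\hat\Sigma^{-1}$ of this inverse have norm at most one. The first two derivatives of the scaled field are therefore $O(1)$ on a ball of constant radius, however ill-conditioned $\Sigma$ is.

At the reference state, the $W$-row of the Jacobian is $O(1/\kappa)$. The $P$-row is $O(1/\kappa+\chi\|\hat L\|^{1/2}/\sigma)=O(\tau^{-9})$, by (S.9). Now multiply the $W$- and $P$-coordinates by $\tau^4$. At all states within scaled distance $2\tau^{-10}$, the Jacobian in these weighted coordinates is
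$$\operatorname{diag}(0,H,0)+O(\tau^{-4}),\tag{S.10}$$
where $H=\partial\hat G/\partial\hat A$ at the reference state. The operator $H$ is bounded, and it is symmetric because it is half a Hessian.

Differentiating (1) in a direction $D$ gives
$$HD=\hat SD\hat\Sigma^{-1}-(I-\Theta)D\hat L-\hat A\hat\Sigma^{-1}D^\top\hat G-\hat GD^\top\hat A\hat\Sigma^{-1}.$$
Take $D=uv^\top$, where $u$ and $v$ are top unit eigenvectors of $S$ and of $\|S\|\Sigma^{-1}-L$. Then $\langle D,HD\rangle\ge1/(2\tau)-2\|\hat G\|$, and $\|\hat G\|^2\le e/\kappa=O(\tau^{-38})$. So the top eigenvalue $\zeta$ of $H$ is at least $1/(3\tau)$.

*Step 3: trapping is improbable.* Fix all noise except $\xi=\xi_{t_j-1}$, and suppose some value of $\xi$ makes $t_j$ trapping. Use the resulting state as the reference, and let $D_*$ be a top eigenvector of $H$.

Take two trapping values of $\xi$ that differ by a multiple of $D_*$. Both runs start within $O(t^{-K})$ of the reference. Both therefore stay within scaled distance $2\tau^{-10}$ of it, and in $\mathcal D_t$, for a duration at least $\tau^3/(2\kappa)$. By (S.4) and (S.10), their weighted difference is multiplied in block $i$ by
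$$I+\kappa h_i\big(\operatorname{diag}(0,H,0)+O(\tau^{-4})\big).$$
We use the complete blocks in this duration, for which $\tau^3/4\le\sum_i\kappa h_i\le\tau^3$. Since $\kappa h_i=o(1)$, each unperturbed factor has norm $1+\kappa h_i\zeta$ and multiplies $D_*$ by that number. Expanding the product gives
$$|\Delta_{\rm end}|\ge\big(1-O(1/\tau)\big)\prod_i(1+\kappa h_i\zeta)\,|\Delta_{\rm start}|\ge\exp(c\tau^2)\,|\Delta_{\rm start}|.$$
But $|\Delta_{\rm end}|\le1$. The two values of $\xi$ thus differ by at most $\sqrt\sigma\exp(-c\tau^2)\le t_j^{-K-3}$.

By Fubini's theorem, trapping values occupy a fraction $O(t_j^{-3})$ of the noise ball. Summing over $j$ bounds the probability of any trapping by $O(T_0^{-2})$. ∎

**Lemma 4.** *On the event of Lemma 3, let $\mathcal I$ be a unit interval on which $s\ge c\tau^{200}$ and $\|Q\|^{p+1}=O(s)$, with fixed constants. Then*
$$\int_{\mathcal I}\Big|\operatorname{Tr}\big((I-\Theta)B\big)/s-R(W)\Big|\,d\tau=o(1).$$
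*Consequently, the increment of $\log s$ over $\mathcal I$ is $2\int_{\mathcal I}(R(W)-1)\,d\tau+o(1)$.*

*Proof.* We have $\|\Sigma\|=O(s^{2/3})$, so Lemma 3 applies. Fix $\varepsilon>0$. Let $\mathcal E\subset\mathcal I$ be the set where (S.8) holds and $\|S\|\ge\varepsilon s$.

Let $Q_{\min}$ be the least eigenvalue of $Q$, with unit eigenvector $v$. Both $v^\top\Sigma^{-1}v$ and $1/\sigma$ are comparable to $Q_{\min}^{-p}$. On $\mathcal E$, for large $\tau$, (S.8) therefore gives $v^\top Lv\ge c\varepsilon s\,Q_{\min}^{-p}$. By (S.6),
$$\big(Q_{\min}^{p+1}\big)'\ge c\varepsilon s\,\mathbf 1_{\mathcal E}-4Q_{\min}^{p+1}\quad\text{on }\mathcal I.$$
Discard the earliest portion of $\mathcal E$ of measure $\varepsilon$, or all of it if it is smaller. On the rest, $Q_{\min}^{p+1}\ge c\varepsilon^2s$. Hence $\|\Sigma\|=O_\varepsilon(\sigma)$ and $\|P\|=o(\sigma)$.

At these times put $U=A\Sigma^{-1/2}$. Then $\Theta=UU^\top$ and $U^\top U=I-o(1)$. By (S.8),
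$$(I-\Theta)BU=G\Sigma^{1/2}=o(s),\qquad U^\top BU=\Sigma^{1/2}L\Sigma^{1/2}\succeq\big(\|S\|-o(s)\big)I.$$
Thus, up to $o(s)$, $B$ is block diagonal with respect to the $l$-dimensional range of $U$. Its complementary block is $S=(I-\Theta)B(I-\Theta)$, and the first block holds its $l$ largest eigenvalues. So the integrand is $o(1)$.

Where $\|S\|<\varepsilon s$, Cauchy–Schwarz gives $0\le R\le\operatorname{Tr}((I-\Theta)B)/s=O(\sqrt\varepsilon)$. The remaining times have measure at most $\varepsilon+O(1/\tau)$, and the integrand is at most $\lambda_1$. Since $\varepsilon$ is arbitrary, the first claim follows. The second follows from (S.5). ∎

## III. NO PRINCIPAL DIRECTION IS LOST

Let
$$\Xi=W_+W_+^\top-W_-W_-^\top-AA^\top=\Omega-2W_-W_-^\top.$$
Let $\omega$ be its $m$-th largest eigenvalue, with unit eigenvector $q$, and put $\theta=q^\top\Theta q$. Note that $\sigma_m(W_+)^2\ge\omega$.

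**Lemma 5.** *Suppose the start is seeded and $T_*=\infty$. Then $\|W_-\|=O(t^{-\mu})$ and $\omega\ge c/\Lambda$ for all large $t$. Moreover, there is $\theta_0>0$ such that, for all large $t$,*
$$\omega'\ge(\lambda_m-1)\,\omega\quad\text{whenever }\theta\le\theta_0.\tag{S.11}$$
*When $k=n$, the constant in the bound on $W_-$ may depend on $T_0$.*

*Proof.* By (S.3), each column of $W$ satisfies $|w_i|'\le(\lambda_i-1)|w_i|+O(t^{-1/8})$. Hence
$$\|W_-\|=O\big(r(t/T_0)^{-\mu}+t^{-\mu}\big).$$
Since $\Lambda\le t^\mu$, we have
$$\Lambda\|W_-\|^2+\Lambda t^{-1/7}=o(1).\tag{S.12}$$
If $r=1/T_0$, this is uniform in $T_0$, so the left side is small from the start. If $k=n$, we fix $T_0$ and consider only late times.

We first find such a time at which $\omega>0$. If $k=n$, any time will do, because $\Xi=\Omega\succ0$ on $\ker W_-^\top$, which has dimension at least $m$.

If $r=1/T_0$, fix a large constant $N$. On $[T_0,NT_0]$ we have $V=O(1/T_0)$, so $\Theta$ and $\Phi$ are $o(1)$. By (S.3), at $t=NT_0$,
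$$tV=[W^\circ N^C,\ A^\circ]+o(1).$$
On unit vectors in the $m$-dimensional range of $W_+^\circ$, the form $t^2\Xi$ is therefore at least
$$N^{2\lambda_m}\sigma_m(W_+^\circ)^2-N^{2\lambda_{m+1}}\|W^\circ\|^2-\|A^\circ\|^2-o(1)>0.$$

Now suppose $\omega>0$. Write $w=W^\top q$ and $\phi=F^\top q$, and split these vectors and $C$ into $\pm$ parts. Put $E=q^\top\Omega q=\omega+2|w_-|^2$. By (S.1), (S.3) and (S.12),
$$\begin{aligned}\tfrac12\omega'&=\phi^\top C\phi-2w_-^\top C_-\phi_--\omega+o(E)\\&\ge\lambda_m|\phi_+|^2-\lambda_{m+1}|w_-|^2-\omega-o(E),\end{aligned}\tag{S.13}$$
where we completed the square in $\phi_-$.

Since $|\Theta q|^2\le\theta\le\Lambda E$, (S.12) gives $|W_-^\top\Theta q|^2=o(E)$. Hence $|\phi_-|^2=|w_-|^2+o(E)$. Put $\tilde q=q-\Theta q$, so that $\phi=W^\top\tilde q$. Using $\Xi q=\omega q$ and $\Xi\succeq-2W_-W_-^\top$,
$$|\phi_+|^2\ge\tilde q^\top\Xi\tilde q+|\phi_-|^2\ge(1-2\theta)\,\omega+|w_-|^2-o(E).$$
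Insert this into (S.13). The gap $\lambda_m>\lambda_{m+1}$ absorbs the error proportional to $|w_-|^2$, leaving
$$\tfrac12\omega'\ge\big(\lambda_m(1-2\theta)-1-o(1)\big)\,\omega.$$
Thus $\omega$ stays positive, and (S.11) holds with $\theta_0=(\lambda_m-1)/(8\lambda_m)$.

Finally, $\theta\le\Lambda\omega+o(1)$. So $\omega$ grows exponentially in $\tau$ whenever it is below the nonincreasing level $\theta_0/(2\Lambda)$. It eventually reaches that level and never falls below it again. ∎

## IV. PROOF OF THEOREM 1 - THE OFFLINE GAME

Suppose $d(a)\le l$. The matrices $WCW^\top$ and $C^{1/2}W^\top WC^{1/2}$ have the same nonzero eigenvalues. Apply Ky Fan's principle to the latter, using the diagonal matrix with entries $1-a/\lambda_i$ for $\lambda_i>a$ and zero otherwise. This gives
$$\sum_{i>l}\lambda_i(WCW^\top)\le\sum_i\min(a,\lambda_i)\,|w_i|^2\le a\|W\|_F^2,$$
so $R\le a$. If $l>d$, continuity provides such an $a<1$.

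If $l<d$, then $d(a)$ decreases strictly from $d$ to $0$ on $[1,\lambda_1]$. So $\alpha_l$ exists, is unique, and bounds $R$. Let $j$ count the eigenvalues above $\alpha_l$. Then $l<j\le m\le k$. Choose $W$ with rows $e_i^\top/\sqrt{\lambda_i}$ for $i\le j$ and zero rows otherwise. Then
$$R(W)=\frac{j-l}{\sum_{i\le j}\lambda_i^{-1}}=\alpha_l.\qquad∎$$

## V. PROOF OF THEOREM 2 - STABLE LEARNING ABOVE THE THRESHOLD

We work on the event of Lemma 3.

*Part 1.* Let $a=\max R<1$, and fix $0<\delta<\min(1/2,1-a)$. With $\tau_0=\log T_0$ and a large constant $c'$, define
$$\bar s(\tau)=c'\max\{\tau^{200},\ r^2\exp(-\delta(\tau-\tau_0))\}.$$
Suppose $s$ first reaches $\bar s$ at time $\tau_1$. Since $(\log s)'$ is bounded, a large $c'$ ensures $\tau_1\ge\tau_0+1$. For the same reason, $s$ is comparable to $\bar s$ on $[\tau_1-1,\tau_1]$.

Because $(\log\bar s)'\ge-\delta$, (S.7) gives $\|Q\|^{p+1}=O(\bar s)$ up to $\tau_1$. Lemma 4 therefore applies on $[\tau_1-1,\tau_1]$, and
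$$\log s(\tau_1)-\log s(\tau_1-1)\le2(a-1)+o(1)<-\delta\le\log\bar s(\tau_1)-\log\bar s(\tau_1-1).$$
Then $s(\tau_1-1)>\bar s(\tau_1-1)$, a contradiction.

So $s<\bar s$ along the whole path. Since $\bar s=O(t^\nu)$ and the state moves by $o(1)$ within a block, $T_*=\infty$. Lemma 1 gives the bounds on $A$ and $P$.

*Part 2.* By part 1, $\Lambda=O(\tau^{201})$ for large $t$. Lemma 5 gives $\sigma_m(W_+)^2\ge c\tau^{-201}$. Also,
$$(I-\Theta)^{-1}=I+AP^{-1}A^\top=O(\tau^{200}).$$
Hence $\sigma_m(F\Pi)\ge c\tau^{-300.5}$, while $\|F(I-\Pi)\|\le\|W_-\|=O(t^{-\mu})$. The filters of the iterates differ from those of the path by $O(t^{-1/8})$. Decreasing $\mu$ slightly gives the stated bounds.

*Part 3.* Suppose $F\to F_\infty$. By (S.3), $W\to F_\infty C$, so $A$ and $\Phi$ are bounded. Also $A\Phi=W-F\to F_\infty(C-I)$. Since $C-I$ is invertible, $\operatorname{rank}F_\infty\le l<m$.

By (S.5) and Lemma 5, both $\Omega$ and $\Xi$ converge to $S_\infty=F_\infty CF_\infty^\top$. Hence $\omega\to0$ and $S_\infty q\to0$.

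Let $\Pi_0$ project onto $\ker S_\infty$. Then $\Pi_0F_\infty C=0$, so $(\Pi_0A)'=-\Pi_0A+o(1)$ and $\Pi_0A\to0$. It follows that $A^\top q\to0$ and $\theta\to0$. By (S.11), the positive quantity $\omega$ eventually grows exponentially. This contradicts $\omega\to0$. ∎

## VI. PROOF OF THEOREM 3 - RUNAWAY GROWTH BELOW THE THRESHOLD

*Part 1.* Consider any locally Lipschitz curve $W(\tau)\ne0$, and let $\Theta(\tau)$ attain the minimum in (3). With $\Theta(\tau)$ frozen, the quotient in (3) touches $R$ from above at time $\tau$. Hence, almost everywhere,
$$R'=2\big\langle(I-\Theta)WC-RW,\ W'\big\rangle/s.\tag{S.14}$$

Call $(W,\Theta)$ *critical* if $\|W\|_F=1$, $\Theta$ is a minimizer, and $(I-\Theta)WC=RW$. Critical pairs form a semialgebraic set. Such a set has finitely many components, each connected by piecewise smooth curves [16, Ch. 2]. By (S.14), $R$ is constant on each component, so it has finitely many critical values.

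Choose $\rho\in(1,\alpha_l)$ with no critical value in $[\rho,\alpha_l)$, and let $0<\varepsilon<\alpha_l-\rho$. By compactness there is $c_\varepsilon>0$ such that every minimizing pair with $\rho\le R\le\alpha_l-\varepsilon/2$ satisfies
$$\|(I-\Theta)WC-RW\|_F^2\ge c_\varepsilon s.$$

Work on the event of Lemma 3. Take a unit interval satisfying the hypotheses of Lemma 4, with $R=R_0\ge\rho$ at its left end. We claim that, for large $T_0$,
$$R\ge R_0-o(1)\ \text{throughout},\qquad R\ge\min(R_0+c_\varepsilon,\ \alpha_l-\varepsilon)\ \text{at its right end}.\tag{S.15}$$

Otherwise, take a sequence of violating intervals with $\tau\to\infty$. Translate them to $[0,1]$, and normalize $W$ to unit norm at the left end. These curves are uniformly Lipschitz and bounded away from zero. Along a subsequence, $W$ converges uniformly and $\Theta$ converges weakly to a $\mathcal P$-valued function $\bar\Theta$. The limit solves $W'=(I-\bar\Theta)WC-W$. By Lemma 4, $\bar\Theta$ is a minimizer almost everywhere. Since $(I-\bar\Theta)WC-RW$ is orthogonal to $W$, (S.14) becomes
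$$R'=2\|(I-\bar\Theta)WC-RW\|_F^2/s.$$
So $R$ is nondecreasing in the limit, with slope at least $2c_\varepsilon$ while it is below $\alpha_l-\varepsilon/2$. This contradicts the violation and proves (S.15).

We now apply (S.15) inductively to consecutive unit intervals. On the first, the hypotheses of Lemma 4 hold by $r\ge\log^{100}T_0$ and (S.7). On each completed interval, (S.15) and Lemma 4 show that $\log s$ increases by at least $\rho-1$. On the next interval, therefore, $s\ge c\tau^{200}$ and all earlier values of $s$ are $O(s)$. By (S.7), the hypotheses hold again, with constants independent of the interval.

After a bounded number of intervals, $\alpha_l-\varepsilon-o(1)\le R\le\alpha_l$. By Lemma 4, every later increment of $\log\|W\|_F$ lies in $[\gamma-2\varepsilon,\gamma+\varepsilon]$. The first few intervals and the last incomplete one contribute bounded factors. Renaming $\varepsilon$ proves part 1.

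*Part 2.* Put $\delta=\sum_{l<i\le m}\lambda_i-m>0$, and choose $0<\varepsilon<\min(\mu/2,\ \delta/(3k))$. Suppose $T_*=\infty$ and $s=O(t^{2\varepsilon})$. We fix $T_0$ and let $t\to\infty$. By Lemma 5,
$$\sigma_m(W_+)^2\ge t^{-3\varepsilon},\qquad\|W_-\|^2=o(t^{-4\varepsilon}).\tag{S.16}$$

Let $\Psi=\log\det(I+t^{4\varepsilon}\Omega)$. Then $\Psi\le6k\varepsilon\tau+O(1)$. By (S.1) and (S.5),
$$\Psi'\ge2\operatorname{Tr}\big((\Omega+t^{-4\varepsilon}I)^{-1}S\big)-2\operatorname{Tr}\big((\Omega+t^{-4\varepsilon}I)^{-1}\Omega\big)-o(1).$$
Since $\Omega\preceq WW^\top$, all but $m$ of its eigenvalues are $o(t^{-4\varepsilon})$. The second trace is therefore at most $m+o(1)$.

The first trace is at least
$$\big\|(WW^\top+t^{-4\varepsilon}I)^{-1/2}(W-A\Phi)C^{1/2}\big\|_F^2.$$
By (S.16), the columns of $(WW^\top+t^{-4\varepsilon}I)^{-1/2}W_+$ are asymptotically orthonormal. The matrix $A\Phi$ has rank at most $l$. The Eckart–Young theorem, applied to the first $m$ columns, bounds this expression below by $\sum_{l<i\le m}\lambda_i-o(1)$.

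Thus $\Psi'\ge2\delta-o(1)$. Since $2\delta>6k\varepsilon$, this contradicts the upper bound on $\Psi$. ∎
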